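# Optimal Repairs under Clique-Guarded Universal Constraints: A Decidable Trichotomy for Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** With universal constraints, querying the optimal repairs of a prioritized database is complete for the second level of the polynomial hierarchy. We determine exactly which constant-free clique-guarded constraint sets are responsible for this. For every such set, the data complexity of consistent query answering over Pareto-optimal repairs falls into one of three cases. It is in P for all conjunctive queries, or it is in coNP for all of them and coNP-complete for some, or it is $\Pi^p_2$-complete already for a single ground fact. One can decide which case applies. The last case arises precisely when consistent databases cannot be merged by a local operator satisfying the Siggers identity, and the same boundary holds for completion-optimal repairs. The upper bounds require neither guardedness nor a bound on the size of conflicts. We also give a fixed constraint set for which priorities raise the complexity from coNP to $\Pi^p_2$-complete.

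## 1 Introduction

Consistent query answering (CQA) evaluates a query over all minimal repairs of an inconsistent database and returns the answers on which they agree (Arenas, Bertossi, and Chomicki 1999). Universal constraints can be violated by missing facts, so their repairs insert facts as well as delete them. In this setting CQA is $\Pi^p_2$-complete in data complexity (Staworko and Chomicki 2010).

Staworko, Chomicki, and Marcinkowski (2012) used priorities between conflicting facts to select Pareto-, globally- and completion-optimal repairs under denial constraints. Bienvenu and Bourgaux (2023) lifted these notions to universal constraints. They found that Pareto- and completion-optimal query answering moves from the first level of the polynomial hierarchy, where SAT solvers apply, to the second. It stays on the first level if conflicts have bounded size, but they proved that property undecidable. They proposed searching for structural conditions on the constraints that would bring SAT-based methods back within reach.

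An exact answer requires classifying individual constraint sets. For prioritized databases, classifications of this kind are known for functional dependencies, and concern repair checking and uniqueness of the optimal repair (Fagin, Kimelfeld, and Kolaitis 2015; Kimelfeld, Livshits, and Peterfreund 2017). For disjunctive constraints, the results we know describe the worst case of a whole syntactic class (Arming, Pichler, and Sallinger 2016; Marconi and Rosati 2024). The closest classifications that reach the second level concern propositional circumscription (Kirousis and Kolaitis 2004; Nordh 2005).

We give an exact answer for constant-free *clique-guarded* constraints, in which any two variables occur together in a positive atom. This class contains the constant-free guarded disjunctive full dependencies with inequalities, of any arity. As Lutz and Wolter (2012) did for ontologies, we classify each constraint set by its hardest conjunctive query.

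Our first contribution is a decidable condition, *mergeability*, under which Pareto- and completion-optimal query answering stays on the first level without any conflict being computed. The algorithm is an instance of the reduction to finite-domain constraint satisfaction of Bodirsky and Mottet (2016), and it does not need guardedness.

Our main contribution is the converse. Every non-mergeable clique-guarded set encodes propositional clauses exactly, and makes CQA $\Pi^p_2$-complete for a ground fact under all three notions of optimality. Identifying the polynomial cases then completes a trichotomy for Pareto-optimal repairs.

The underlying task of completing a set of literals to a consistent database is an infinite-domain constraint satisfaction problem. P versus NP-complete dichotomies are known for related families (Bodirsky and Pinsker 2015; Bodirsky, Madelaine, and Mottet 2021; Barsukov and Guzmán-Pro 2026). Dorochko and Wrona (2026) separate first-order from L-hard problems in great generality. These results do not give our encoding. Nor would NP-hardness of completion be enough for our reduction, which must control what every repair does inside a gadget.

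Full proofs are given in the appendix.

## 2 Preliminaries

Our terminology follows Bienvenu and Bourgaux (2023). We write $[m]$ for $\{1,\dots,m\}$.

**Databases and constraints.** A *database* is a finite set of facts, and a *literal* is a fact or a negated fact. A fact, literal or database is *over* $U$ if its constants belong to $U$. We write $M[U]$ for the set of facts of $M$ over $U$. A *universal constraint* has the form
$$\forall\mathbf x\,\big(R_1(\mathbf t_1)\wedge\dots\wedge R_n(\mathbf t_n)\wedge\neg S_1(\mathbf u_1)\wedge\dots\wedge\neg S_k(\mathbf u_k)\wedge\varepsilon\rightarrow\bot\big),$$
where $n\ge1$, $\varepsilon$ is a conjunction of inequalities, and every variable occurs in a positive atom. It is *clique-guarded* if any two distinct variables occur together in a positive atom. **Throughout, constraint sets are finite and mention no constants.**

Databases and conjunctive queries (CQs) may use predicates that do not occur in the constraints. Repairs never change such predicates, so we ignore them except in queries.

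**Models.** Fix a constraint set $\mathcal C$. Let $w\ge1$ bound the arities of its predicates and the number of variables in each constraint. A *model* is a database satisfying $\mathcal C$, and $\mathrm{Mod}(U)$ is the set of models over $U$. A set of literals is *satisfiable* if it holds in some model. We use three properties.

- **(R)** If $M$ is a model, so is $M[U]$.
- **(L)** If $M[U]$ is a model whenever $|U|\le w$, then $M$ is a model.
- **(A)** Let $\mathcal C$ be clique-guarded. If $M\in\mathrm{Mod}(U)$ and $M'\in\mathrm{Mod}(U')$ satisfy $M[U\cap U']=M'[U\cap U']$, then $M\cup M'$ is a model.

The first two hold because a violation involves at most $w$ constants and depends only on the facts over them. For (A), these constants pairwise occur together in facts, so they all lie in $U$ or all lie in $U'$.

**Repairs and priorities.** The set $\mathit{Lits}(\mathcal D)$ consists of the literals over the active domain $\mathsf{dom}(\mathcal D)$ that are true in $\mathcal D$. Those that are also true in a database $\mathcal R$ form $\mathit{Int}(\mathcal R)$, and we say that $\mathcal R$ *keeps* them. A *conflict* is a minimal unsatisfiable subset of $\mathit{Lits}(\mathcal D)$. A (symmetric difference) *repair* is a model $\mathcal R$ over $\mathsf{dom}(\mathcal D)$ such that $\mathit{Int}(\mathcal R)$ is a maximal satisfiable subset of $\mathit{Lits}(\mathcal D)$.

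A *priority relation* $\succ$ is an acyclic relation that only relates literals sharing a conflict. A *completion* extends it to a priority relation that compares all such pairs. It is *score-structured* if there is a scoring function $s$ such that, for literals sharing a conflict, $\lambda\succ\mu$ iff $s(\lambda)>s(\mu)$. A repair $\mathcal R$ is:

- *Pareto-optimal* (P) if there are no model $\mathcal B$ and $\mu\in\mathit{Int}(\mathcal B)\setminus\mathit{Int}(\mathcal R)$ with $\mu\succ\lambda$ for all $\lambda\in\mathit{Int}(\mathcal R)\setminus\mathit{Int}(\mathcal B)$;
- *globally-optimal* (G) if there is no model $\mathcal B$ with $\mathit{Int}(\mathcal B)\ne\mathit{Int}(\mathcal R)$ such that each $\lambda\in\mathit{Int}(\mathcal R)\setminus\mathit{Int}(\mathcal B)$ has some $\mu\succ\lambda$ in $\mathit{Int}(\mathcal B)\setminus\mathit{Int}(\mathcal R)$;
- *completion-optimal* (C) if it is globally-optimal for some completion of $\succ$.

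For $X\in\{P,G,C\}$, a query holds under *X-brave*, *X-CQA* or *X-intersection* semantics if it holds in some X-optimal repair, in all of them, or in their intersection, respectively. We measure data complexity: $\mathcal C$ and the query are fixed, and the input is a database with an explicitly listed priority relation.

We use the following results of Bienvenu and Bourgaux (2023, Sections 3.2 and 4).

1. C-optimality implies G-optimality, which implies P-optimality. The three coincide for score-structured priorities.
2. The brave semantics are in $\Sigma^p_2$, and the CQA and intersection semantics are in $\Pi^p_2$.
3. The *greedy procedure* yields a C-optimal repair. It scans $\mathit{Lits}(\mathcal D)$ in a linear order extending $\succ$, best first, and keeps each literal that preserves satisfiability.
4. A completion has exactly one P-optimal repair.

By the last two results, every C-optimal repair is produced by the greedy procedure.

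**Lemma 1.** *A model $\mathcal R$ over $\mathsf{dom}(\mathcal D)$ is a Pareto-optimal repair iff $\{\mu\}\cup\{\lambda\in\mathit{Int}(\mathcal R)\mid\mu\not\succ\lambda\}$ is unsatisfiable for every $\mu\in\mathit{Lits}(\mathcal D)\setminus\mathit{Int}(\mathcal R)$. For score-structured priorities, $\mu\not\succ\lambda$ may be replaced by $s(\lambda)\ge s(\mu)$.*

*Proof.* The condition makes $\mathit{Int}(\mathcal R)$ maximal, and the models of the stated set are exactly the improvements $\mathcal B$ witnessed by $\mu$. For the second statement, every conflict inside $\mathit{Int}(\mathcal R)\cup\{\mu\}$ contains $\mu$, and the two conditions agree on its members. ∎

## 3 Mergeable Constraints

In this section we define the condition that governs the classification and show what its failure allows us to express.

### 3.1 Merge Operators

A database $N$ is *between* $M_1,\dots,M_n$ if $\bigcap_iM_i\subseteq N\subseteq\bigcup_iM_i$. Equivalently, $N$ satisfies every literal that is true in all the $M_i$.

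**Definition 1.** A *merge operator on $[m]$* is a map $f:\mathrm{Mod}([m])^n\to\mathrm{Mod}([m])$ such that $f(M_1,\dots,M_n)$ is between $M_1,\dots,M_n$ and
$$f(M_1,\dots,M_n)[U]=f(M_1[U],\dots,M_n[U])\qquad\text{for all }U\subseteq[m].$$
It is *uniform* if $f(\pi M_1,\dots,\pi M_n)=\pi f(M_1,\dots,M_n)$ for every increasing bijection $\pi:U\to U'$ between subsets of $[m]$ and all $M_i\in\mathrm{Mod}(U)$. An operation is *Siggers* if it has arity four and satisfies $f(a,r,e,a)=f(r,a,r,e)$.

Intuitively, a merge operator decides on each fact by a vote that inspects only the facts over the same constants. The Siggers identity prevents a single voter from dictating the outcome.

**Definition 2.** The set $\mathcal C$ is *mergeable* if it has a uniform Siggers merge operator on $[w]$. It is *lattice-closed* if its models are closed under union and intersection.

**Example 1.** If the models are closed under intersection, then intersecting the four arguments is a uniform Siggers merge operator. This covers the lattice-closed sets, and all sets of denial constraints and full tuple-generating dependencies.

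For a different case, consider constraints saying that $G(x,y,z)$ requires an odd number of $A(x),A(y),A(z)$ to hold. They are mergeable: intersect the $G$-facts, and keep the $A$-facts that occur in an odd number of the last three arguments.

**Example 2.** Take unary predicates $Z_0,Z_1,Z_2$, with indices modulo 3. Say that $x$ has *colour* $i$ if $Z_i(x)\wedge\neg Z_{i+1}(x)$. A constant has exactly one colour unless its three $Z$-facts are all present or all absent. Let $\mathcal C_{\mathrm{col}}$ say that $E(x,y)$ requires $x$ and $y$ to have colours, and different ones. These constraints are guarded by $E(x,y)$.

Let $a,r,e$ be settings of the three predicates with distinct colours. Consider four models containing $E(1,2)$, in which constant 1 has settings $a,r,e,a$ and constant 2 has settings $r,a,r,e$. A uniform Siggers merge operator would keep $E(1,2)$ and give both constants the same setting. Hence $\mathcal C_{\mathrm{col}}$ is not mergeable.

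The next two propositions do not assume clique-guardedness.

**Proposition 1.** *Mergeability and lattice-closure are decidable.*

**Proposition 2.** *If $\mathcal C$ is mergeable, then satisfiability of finite sets of literals is in P.*

### 3.2 Encoding Clauses with Non-Mergeable Constraints

A *sorted set* is a finite set $X$ of constants, each with a *sort* in $[m]$. A *transversal* $t\subseteq X$ has exactly one constant $t_i$ of each sort $i$. For $N\in\mathrm{Mod}(X)$, we obtain $N\langle t\rangle\in\mathrm{Mod}([m])$ from $N[t]$ by renaming each $t_i$ to $i$. Two models $\mathsf T,\mathsf F\in\mathrm{Mod}([m])$ will stand for true and false.

**Definition 3.** A *gadget* consists of a sorted set $X$, a set $\Lambda$ of literals over $X$, and a list of transversals called *ports*. Its *solutions* are the models in $\mathrm{Mod}(X)$ that satisfy $\Lambda$. We require $N\langle t\rangle\in\{\mathsf T,\mathsf F\}$ for every solution $N$ and port $t$.

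The tuples of values that solutions give to the ports form the Boolean *relation* of the gadget. The gadget *defines* a clause if this relation is the set of satisfying assignments of the clause.

**Theorem 1.** *Let $\mathcal C$ be clique-guarded and not mergeable. There are $m$, a set $K\subseteq[m]$, and distinct $\mathsf T,\mathsf F\in\mathrm{Mod}([m])$ with $\mathsf T[K]=\mathsf F[K]$, such that every clause with at least two literals, on distinct variables, is defined by a gadget in which:*

1. *any two ports share exactly their constants of the sorts in $K$;*
2. *no fact of a solution contains two constants that have sorts outside $K$ and lie in different ports.*

*Proof Sketch.* Finite universal algebra provides a pair $\mathsf T,\mathsf F$ on which every merge operator is a projection. This only restricts repairs that treat isomorphic parts of a database alike, which repairs need not do. The main step shows that some set of literals nevertheless leaves a transversal exactly the two options $\mathsf T$ and $\mathsf F$.

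Suppose not, and move from one model to another by minimal changes. Each transversal that goes from $\mathsf T$ to $\mathsf F$ then spends an interval of time at other values. Ramsey theory makes the order of these intervals regular enough that all such transversals can be stopped midway. This yields a merge operator that is not a projection on the pair. Given the two-valued transversal, the clauses are built in the manner of Schaefer (1978), while keeping track of how ports overlap. ∎

## 4 Complexity Analysis

We can now state the classification, which Table 1 summarizes for Pareto-optimal repairs.

**Theorem 2.** *Let $\mathcal C$ be a finite set of constant-free clique-guarded universal constraints. Exactly one of the following cases applies, and one can decide which.*

1. *$\mathcal C$ is lattice-closed. Then every CQ can be answered in polynomial time under the P-brave, P-CQA and P-intersection semantics.*
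2. *$\mathcal C$ is mergeable but not lattice-closed. Then for $X\in\{P,C\}$ and every CQ, X-brave answering is in NP, and X-CQA and X-intersection answering are in coNP. For some CQ, using one predicate that does not occur in $\mathcal C$, X-CQA is coNP-complete.*
3. *$\mathcal C$ is not mergeable. Then for $X\in\{P,G,C\}$, X-CQA and X-intersection answering are $\Pi^p_2$-complete for some ground fact, and X-brave answering is $\Sigma^p_2$-complete for some ground fact.*

*The lower bounds hold for score-structured priorities with at most four scores. On score-structured priorities, all three cases hold for each of P, G and C.*

| Constraint set | Brave | CQA | Intersection |
|---|---|---|---|
| Lattice-closed | in P | in P | in P |
| Mergeable, not lattice-closed | in NP | coNP-complete | in coNP |
| Not mergeable | $\Sigma^p_2$-complete | $\Pi^p_2$-complete | $\Pi^p_2$-complete |

*Table 1: Data complexity over Pareto-optimal repairs for a fixed constant-free clique-guarded set. Upper bounds hold for every CQ, and lower bounds for some CQ.*

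The theorem follows from Proposition 1, the results recalled in Section 2, and the next three propositions.

**Proposition 3.** *If $\mathcal C$ is mergeable, then P- and C-optimality of a given repair can be checked in polynomial time, and the upper bounds of case 2 hold.*

**Proposition 4.** *If $\mathcal C$ is lattice-closed, then the upper bounds of case 1 hold. If $\mathcal C$ is clique-guarded and not lattice-closed, then P-CQA is coNP-hard for some CQ with one additional predicate, using three scores.*

**Proposition 5.** *If $\mathcal C$ is clique-guarded and not mergeable, then the lower bounds of case 3 hold, using four scores.*

*Proof Sketch.* With Theorem 1, a quantified formula can be expressed by four scores. However, the reduction must list a priority relation, so it must know which literals share a conflict. We use a database that contains a switchable gadget for *every* short clause on $n$ variables, so that only the scores depend on the formula. This database is so symmetric that a fixed finite table determines which literals share a conflict. We prove that the table exists, but do not compute it from $\mathcal C$. ∎

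For clique-guarded sets, mergeability subsumes the bounded-conflict condition of Bienvenu and Bourgaux (2023).

**Proposition 6.** *If $\mathcal C$ is clique-guarded and the size of its conflicts is bounded over all databases, then $\mathcal C$ is mergeable.*

Those authors also showed that priorities do not raise the worst-case complexity of universal constraints. For a fixed set they can, unless the polynomial hierarchy collapses.

**Proposition 7.** *For the set $\mathcal C_{\mathrm{col}}$ of Example 2, CQA over all repairs is in coNP for every CQ, whereas P-CQA is $\Pi^p_2$-complete for a ground fact.*

## 5 Conclusion and Future Work

For constant-free clique-guarded constraints, we have given a decidable criterion that separates the two levels of complexity of Pareto- and completion-optimal query answering. Large conflicts are harmless as long as models can be merged locally. When they cannot, a ground fact already has the worst complexity that universal constraints allow.

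Our lower bounds rely on property (A), which functional dependencies do not satisfy. For sets containing them we have shown only that mergeability is sufficient. Constraints with constants and frontier-guarded constraints are natural next targets. We have also not classified globally-optimal repairs of mergeable sets under arbitrary priorities. Finally, Proposition 7 indicates that query answering without priorities needs a different criterion.

## A Proofs for Section 3

We use Ramsey's theorem and the following three results.

**Fact 1** (Bulatov 2017; Zhuk 2020). If a Siggers operation preserves all relations of a finite structure with finite signature, then the constraint satisfaction problem of that structure is in P.

**Fact 2** (Bulatov and Jeavons 2001; Siggers 2010; Kearnes, Marković, and McKenzie 2014). A finite idempotent algebra without a Siggers term operation has a subalgebra with a two-element quotient on which every operation is a projection.

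**Fact 3** (Nešetřil and Rödl 1977). Call a relational structure *irreducible* if any two distinct elements occur together in a tuple. Consider all finite structures that omit a given family of irreducible structures as induced substructures, equipped with arbitrary linear orders. For $A,B$ in this class and $r\ge1$, the class contains a $Y$ such that every $r$-colouring of the copies of $A$ in $Y$ is constant on those inside some copy of $B$.

### A.1 Proofs for Section 3.1

**Proof of Proposition 1.** The set $\mathrm{Mod}([w])$ is finite and computable, so all its operations of arity four can be inspected. By (R) and (L), $\mathcal C$ is lattice-closed iff $\mathrm{Mod}([w])$ is closed under union and intersection. ∎

**Proof of Proposition 2.** Consider the structure with domain $\mathrm{Mod}([w])$ and the following relations:

- $\{M\mid M\models\lambda\}$, for each literal $\lambda$ over $[w]$;
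- $\{(M,M')\mid\pi(M[U])=M'[U']\}$, for each increasing bijection $\pi:U\to U'$ between subsets of $[w]$.

A uniform merge operator preserves these relations, so Fact 1 applies.

Given a set $L$ of literals, take a linearly ordered set $V$ of at least $w$ constants that includes those of $L$. Introduce a variable for each $w$-element subset $U\subseteq V$, and read its value as a model over $U$ through the increasing bijection $[w]\to U$. Require each value to satisfy the literals of $L$ over its set, and any two values to agree on the intersection of their sets. This is a polynomial-size instance over the above structure.

By (R), a model of $L$ gives a solution. Conversely, the union of the values in a solution restricts to the assigned value on each $U$. It therefore satisfies $L$, and it is a model by (L). ∎

### A.2 Proofs for Section 3.2

In this subsection $\mathcal C$ is clique-guarded and not mergeable.

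**Lemma 2.** *There are $m$ and distinct $\mathsf T,\mathsf F\in\mathrm{Mod}([m])$ such that every merge operator on $[m]$ restricts to a projection on $\{\mathsf T,\mathsf F\}$.*

*Proof.* Suppose that there is a Siggers merge operator $f$ on $[m]$ for every $m$. It maps $\mathrm{Mod}(U)^4$ to $\mathrm{Mod}(U)$ for each $U\subseteq[m]$. Colour each $U$ of size $k\le w$ by this operation, transported to $\mathrm{Mod}([k])$ along the increasing bijection. The number of colours does not depend on $m$. For large $m$, Ramsey's theorem gives a $w$-element set in which the colour of a subset depends only on its size. The restriction of $f$ to that set is uniform, so $\mathcal C$ is mergeable, a contradiction.

Fix $m$ with no Siggers merge operator. The merge operators on $[m]$ are idempotent, include the projections, and are closed under composition. Fact 2 gives disjoint nonempty sets $B_0,B_1\subseteq\mathrm{Mod}([m])$ such that every merge operator preserves $B_0\cup B_1$ and acts as a projection on the two classes.

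Choose $\mathsf T\in B_1$ and $\mathsf F\in B_0$ with $|\mathsf T\Delta\mathsf F|$ minimum. A third member of $B_0\cup B_1$ between them would give a closer pair. Hence every merge operator preserves $\{\mathsf T,\mathsf F\}$, and is a projection on it. ∎

**Systems.** Fix $m,\mathsf T,\mathsf F$ as in Lemma 2. An *$n$-system* $(X;M_1,\dots,M_n)$ is a sorted set with models $M_i\in\mathrm{Mod}(X)$. Subsystems are obtained by restriction. The *label* of a transversal $t$ is $(M_1\langle t\rangle,\dots,M_n\langle t\rangle)$. A system is *ordered* if each sort carries a linear order.

By (A), the union of two systems that agree on their common constants is a system containing both as subsystems. We call this *gluing*.

**Lemma 3.** *For every ordered $n$-system $B$ and every $r$, there is an ordered $n$-system $Y$ with the following property. For every $r$-colouring of the subsets of $Y$, there is a copy of $B$ in $Y$ in which subsets inducing isomorphic ordered subsystems have the same colour.*

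*Proof.* View a system as a structure with $m$ unary predicates for the sorts and $n$ copies of the schema. Systems are defined by omitting single elements that do not have exactly one sort, and structures whose elements are exactly those of a constraint violation in one of the $n$ copies. These are irreducible because $\mathcal C$ is clique-guarded. Order $B$ totally by listing its sorts in turn, and apply Fact 3 successively to each isomorphism type of substructure of $B$. ∎

The next lemma is a sorted version of the canonization argument used by Bodirsky and Pinsker (2015).

**Lemma 4.** *Let $W$ assign a subset of $\mathrm{Mod}([m])$ to each tuple in $\mathrm{Mod}([m])^n$. Suppose that every $n$-system has a model $N$ between $M_1,\dots,M_n$ such that $N\langle t\rangle\in W(\mathbf A)$ whenever $t$ has label $\mathbf A$. Then some merge operator $f$ on $[m]$ satisfies $f(\mathbf A)\in W(\mathbf A)$ for all $\mathbf A$.*

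*Proof.* For each $\mathbf A=(A_1,\dots,A_n)$ and $U\subseteq[m]$, take a transversal with label $\mathbf A$. Add one constant of each sort outside $U$, occurring in no fact. This creates a transversal with label $\mathbf A[U]=(A_1[U],\dots,A_n[U])$ that shares with the first one its constants of the sorts in $U$. Let $B$ be the disjoint union of these systems, ordered arbitrarily.

Take $Y$ from Lemma 3 and a model $N$ for $Y$ from the hypothesis. Colour each transversal $t$ by $N\langle t\rangle$, and all other subsets by one further colour. In the resulting copy of $B$, the colour of a transversal is a function $f$ of its label.

Every $f(\mathbf A)$ belongs to $W(\mathbf A)$ and is between $A_1,\dots,A_n$. The overlapping transversals give $f(\mathbf A)[U]=f(\mathbf A[U])[U]$. The right-hand side equals $f(\mathbf A[U])$, because a database between databases over $U$ is itself over $U$. ∎

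We now come to the main step.

**Lemma 5.** *Some gadget with one port has the relation $\{\mathsf T,\mathsf F\}$.*

*Proof.* Suppose not. Call a transversal of a 2-system *live* if its label is $(\mathsf T,\mathsf F)$. We show that every 2-system has a model $N$ between $M_1$ and $M_2$ with $N\langle t\rangle\notin\{\mathsf T,\mathsf F\}$ for all live $t$. Lemma 4 then gives a merge operator with $f(\mathsf T,\mathsf F)\notin\{\mathsf T,\mathsf F\}$, contradicting Lemma 2.

*Paths.* A *path* of a 2-system is a longest sequence of models $M_1=N_0,\dots,N_p=M_2$ in which the sets $N_j\Delta M_1$ strictly increase. Each $N_j$ is between $M_1$ and $M_2$. By maximality, no third model is between $N_j$ and $N_{j+1}$. So the literals over $X$ that are true in both have exactly these two solutions.

For live $t$, put
$$\mathrm{Off}(t)=\{j\mid N_j\langle t\rangle\notin\{\mathsf T,\mathsf F\}\}.$$
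The set $N_j\langle t\rangle\Delta\mathsf T$ grows monotonically from $\emptyset$ to $\mathsf F\Delta\mathsf T$. Hence $\mathrm{Off}(t)$ is an interval, with the value $\mathsf T$ before it and $\mathsf F$ after it. It is nonempty, since a direct step from $\mathsf T$ to $\mathsf F$ would provide the gadget that we assumed does not exist.

For live $s,t$ in an ordered 2-system, the *pattern* of $(s,t)$ is the isomorphism type of the ordered subsystem on $s\cup t$, with $s$ and $t$ marked. There are finitely many patterns.

**Claim 1.** *There is a set $\Pi$ of patterns such that every ordered 2-system $B$ is a subsystem of a system with a path for which, for all live $s,t$ in $B$,*
$$\max\mathrm{Off}(s)<\min\mathrm{Off}(t)\iff\text{the pattern of }(s,t)\text{ is in }\Pi.$$

*Proof of the claim.* First fix $B$. Take $Y$ from Lemma 3, with one colour for each set of patterns, and take a path of $Y$. Colour $U\subseteq Y$ by the set of patterns of the live pairs $(s,t)$ with $s\cup t=U$ and $\max\mathrm{Off}(s)<\min\mathrm{Off}(t)$. Ordered systems have no nontrivial automorphisms, so a pair is determined by its union and its pattern. The copy of $B$ given by Lemma 3 therefore shows that some $\Pi$ works for $B$.

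A set $\Pi$ that works for a system also works for its subsystems. If each of the finitely many candidates failed for some system, none would work for the disjoint union of these systems. ◇

Write $s\prec t$ if the pattern of $(s,t)$ is in $\Pi$. By Claim 1, this relation is irreflexive, and in every ordered 2-system,
$$s\prec t,\quad t'\not\prec t,\quad t'\prec u\quad\Longrightarrow\quad s\prec u.\tag{1}$$
Indeed, the hypotheses give $\max\mathrm{Off}(s)<\min\mathrm{Off}(t)\le\max\mathrm{Off}(t')<\min\mathrm{Off}(u)$. In particular, $\prec$ is transitive.

Let $J\subseteq[m]$ be maximal such that, in every ordered 2-system, live transversals that agree on all sorts outside $J$ are $\prec$-incomparable. The empty set has this property, so $J$ exists. By maximality, for each $i\notin J$ there is a pattern $\pi_i\in\Pi$ of a pair $(s,t)$ that agrees outside $J\cup\{i\}$ and has $s_i\ne t_i$. We may assume $s_i<t_i$: otherwise, reverse the order of sort $i$ in all systems and in $\Pi$.

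**Claim 2.** *Let $s,t$ be live, with $s_i\le t_i$ for all $i\notin J$. If $I=\{i\notin J\mid s_i<t_i\}$ is nonempty, then $s\prec t$.*

*Proof of the claim.* Put $H=[m]\setminus(I\cup J)$. Call a live pair $(u,v)$ *free* if:

- $u$ and $v$ agree exactly on the sorts in $H$;
- $u_i<v_i$ for all $i\in I$;
- every fact of $M_1$ or $M_2$ over $u\cup v$ is over $u$ or over $v$.

The pattern of a free pair is determined by the relative order of $u_j$ and $v_j$ for $j\in J$. For each choice of these relative orders, we construct one free pair related by $\prec$. It will follow that all free pairs are related.

Let $d=|I|$, and let $i_1,\dots,i_{2d}$ run through $I$ twice. Start with a system consisting of a single live transversal $u^0$. For $h=1,\dots,2d$, perform two gluings.

1. Glue a fresh copy of $\pi_{i_h}$ along $u^{h-1}$, so that $(u^{h-1},v^h)$ has pattern $\pi_{i_h}$. Put the new constant of sort $i_h$ above all others. Put any new constant of a sort $j\in J$ directly next to $u^{h-1}_j$, on the side that the pattern requires.
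2. Glue a live transversal $u^h$ that agrees with $v^h$ outside $J$ and has fresh constants of the sorts in $J$. Put each fresh constant above or below all others, according to the chosen relative order.

We have $u^{h-1}\prec v^h$, and $v^h,u^h$ are incomparable by the choice of $J$. Repeated use of (1) gives $u^0\prec v^{2d}$.

This pair agrees exactly on $H$ and has the required relative orders. The constants of $v^{2d}$ with sorts outside $H$ are created when $u^d$ is glued, or later. From that gluing on, no new fact contains a constant of $u^0$ with sort outside $H$. Hence the pair is free.

Now return to $s$ and $t$. Glue a live transversal $u$ that shares their constants of the sorts in $H$ and is otherwise fresh, with $s_i<u_i<t_i$ for $i\in I$. Both $(s,u)$ and $(u,t)$ are free, so $s\prec u\prec t$. The gluing does not change the pattern of $(s,t)$, so $s\prec t$ in the original system. ◇

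Call a transversal *settled* if its label is $(A,A)$ with $A\notin\{\mathsf T,\mathsf F\}$.

**Claim 3.** *Let $t$ be live in $(X;M_1,M_2)$. There are models $M_1',M_2'$ between $M_1$ and $M_2$ such that, in $(X;M_1',M_2')$, the transversal $t$ is settled and every previously live transversal is live or settled.*

*Proof of the claim.* Let $Z$ consist of $t$ and all constants with sorts in $J$. Glue two copies $X^+$ and $X^-$ of the system along $Z$. In each sort $i\notin J$, put the constants of $X^-\setminus Z$ below $t_i$, and those of $X^+\setminus Z$ above $t_i$. Complete the orders arbitrarily, and take the extension and path given by Claim 1.

The live transversals inside $Z$ agree outside $J$, so their intervals intersect pairwise. These intervals therefore have a common point $j$, and $j\in\mathrm{Off}(t)$.

If $s\not\subseteq Z$ is live, Claim 2 shows that its two copies satisfy $s^-\prec t\prec s^+$. Hence $N_j\langle s^+\rangle=\mathsf T$ and $N_j\langle s^-\rangle=\mathsf F$. Let $M_1'=N_j[X^+]$ and $M_2'=N_j[X^-]$, both read as models over $X$. The live transversals inside $Z$ become settled, and the others remain live. ◇

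A settled transversal stays settled when both models are replaced by models between them. We can thus apply Claim 3 repeatedly until all originally live transversals are settled. Either of the two final models is the required $N$. ∎

**Operations on gadgets.** We can *forget* a port by removing it from the list. We can *fix* a port by adding all literals that describe $\mathsf T$, or $\mathsf F$, on it.

We can also *join* gadgets on disjoint sets $X$ and $X'$. To do so, identify a transversal of each, sort by sort, and unite the sets of literals. Then add the negations of all facts over $X\cup X'$ that are neither over $X$ nor over $X'$. By (R) and (A), the solutions of the join are the unions of solutions that agree on the shared transversal.

A gadget *enforces* a clause on its ports if its relation omits the falsifying assignment and contains every assignment that makes exactly one literal true.

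**Lemma 6.** *There are gadgets enforcing $x\vee y$, enforcing $\neg x\vee\neg y$, enforcing some clause with three literals, and defining some clause with two literals.*

*Proof.* Suppose that all gadget relations are closed under an $n$-ary Boolean operation $g$. We show that $g$ is a projection. Given an $n$-system, take the literals over $X$ that are true in all its models. Take as ports the transversals with labels in $\{\mathsf T,\mathsf F\}^n$, and join a copy of the gadget of Lemma 5 at each of them. The result is a gadget, and each $M_i$ extends to a solution.

Closure under $g$ gives a solution whose value at each port is $g$ applied to the label of that port. Its restriction to $X$ is between $M_1,\dots,M_n$. By Lemma 4, some merge operator restricts to $g$ on $\{\mathsf T,\mathsf F\}$. By Lemma 2, $g$ is a projection.

A Boolean relation is defined by its *prime implicates*, the minimal clauses that it entails. For each literal of a prime implicate, some tuple of the relation makes only that literal true. Thus, by fixing and forgetting ports, we can enforce any nonempty subclause of a prime implicate of a gadget relation.

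Clauses with at most one positive literal are preserved by $\wedge$. Those with at most one negative literal are preserved by $\vee$, and those with at most two literals by majority. None of these operations is a projection, so we obtain the first three gadgets.

Suppose finally that no gadget defines a clause with two literals. We show by induction on the arity that every gadget relation $\rho$ is affine over the two-element field, counting the empty relation as affine. This is a contradiction, because affine relations are closed under $x\oplus y\oplus z$.

Relations of arity at most one are affine. For larger arity, let $\rho_0$ and $\rho_1$ be obtained by fixing the last port to false and true, respectively, and forgetting it. By induction, $\rho_0$, $\rho_1$ and $\rho_0\cup\rho_1$ are affine. There are three cases.

- One of $\rho_0,\rho_1$ is empty, or they are equal. Then $\rho$ is affine.
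- Neither contains the other. Each then has at most half the size of the union, so they are complementary hyperplanes of it. Hence $\rho$ is the graph of an affine function on the union, and is affine.
- For some $b$ we have $\emptyset\ne\rho_b\subsetneq\rho_{1-b}$. A tuple in $\rho_{1-b}\setminus\rho_b$ falsifies a prime implicate of $\rho_b$. Choose a literal $\ell$ of this implicate, and fix its other literals to be false. Keep only the port of $\ell$ and the last port. When the last port has value $b$, the literal $\ell$ can and must be true. When it has value $1-b$, both values of $\ell$ occur. This gadget defines a clause with two literals, so the case cannot arise. ∎

**Proof of Theorem 1.** Join gadgets enforcing $c\vee\ell$ and $\neg\ell\vee c'$ at the port of $\ell$, and forget that port. The result enforces $c\vee c'$, and we call this operation *resolution*.

Resolution with the first two gadgets of Lemma 6 changes the sign of any literal. Resolution with the third lengthens a clause. Hence every clause with at least two literals is enforced by some gadget. Also, if a gadget defines $\ell'\vee\ell$ and we resolve it with one enforcing $\neg\ell\vee\ell''$, the result defines $\ell'\vee\ell''$: to make both literals true, take $\ell$ true.

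The *overlap* of two ports is the set of sorts on which they agree. Resolving two gadgets with two ports each intersects their overlaps. Let $K$ be the intersection of the overlaps of all gadgets that enforce a clause with two literals. This set has three properties.

- We have $\mathsf T[K]=\mathsf F[K]$, because a gadget enforcing $x\vee y$ has a solution with different values at its ports.
- In any gadget enforcing a clause, the overlap of any two ports contains $K$. To see this, fix all other literals to be false.
- Every clause with two literals is defined by a gadget with overlap exactly $K$, which we call a *wire*. Indeed, finitely many overlaps already have intersection $K$. Resolve the last gadget of Lemma 6 with the corresponding gadgets in turn, changing signs as needed.

Given a clause, take a gadget enforcing it. Resolve each of its literals $\ell$ with a separate wire defining $\neg\ell\vee\ell'$, where $\ell'$ has the same sign as $\ell$. In every solution some $\ell$, and hence some $\ell'$, is true. Conversely, any assignment that makes some $\ell'$ true is realized by making only the corresponding $\ell$ true. So the new gadget defines the clause.

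All its ports share their constants of the sorts in $K$. The other constants of a port belong only to that port's wire. Every fact of a solution is over the original gadget or over a single wire. Conditions 1 and 2 follow. ∎

## B Proofs for Section 4

### B.1 Mergeable Constraints

**Proof of Proposition 3.** By Proposition 2, satisfiability is in P. Lemma 1 then gives a polynomial test for Pareto-optimal repairs.

For completion-optimality, first check that $\mathcal R$ is a model over $\mathsf{dom}(\mathcal D)$. Then process the literals of $\mathit{Lits}(\mathcal D)$ one at a time. An unprocessed literal $\lambda$ is *eligible* if all $\mu\succ\lambda$ have been processed and one of the following holds:

- $\lambda\in\mathit{Int}(\mathcal R)$;
- $\lambda$ is unsatisfiable together with the processed part of $\mathit{Int}(\mathcal R)$.

The greedy procedure can produce $\mathcal R$ iff all literals can be processed while eligible. An eligible literal remains eligible until it is processed, so arbitrary choices succeed whenever some sequence of choices does.

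For brave answering, and for the complement of CQA, guess an optimal repair and evaluate the query. For the complement of intersection answering, consider the polynomially many images of the query among the facts over $\mathsf{dom}(\mathcal D)$. For each image, guess an optimal repair that does not contain it. ∎

**Lemma 7.** *The set $\mathcal C$ is lattice-closed iff no conflict of any database contains two literals of the same sign.*

*Proof.* Let a conflict $\mathcal E$ contain distinct literals $\lambda,\lambda'$ of the same sign. Take models of $\mathcal E\setminus\{\lambda\}$ and $\mathcal E\setminus\{\lambda'\}$. If the sign is positive, their union satisfies $\mathcal E$. If it is negative, their intersection does. So $\mathcal C$ is not lattice-closed.

Conversely, let $M,M'$ be models. If $M\cup M'$ is not a model, then by (R) it has a conflict. The negative literals of this conflict hold in both models, and each positive literal holds in at least one. Neither model satisfies the conflict, so it has two positive literals. The case of $M\cap M'$ is dual. ∎

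**Proof of Proposition 4.** *Upper bound.* We combine the view of Pareto-optimal repairs as stable extensions (Bienvenu and Bourgaux 2020) with a fixpoint argument for bipartite graphs (compare Dunne 2007).

The empty database is a model. So by Lemma 7, each conflict is a single positive literal or a pair of literals of opposite signs. By Proposition 2, the conflicts are computable in polynomial time. Let $V$ be the set of literals in $\mathit{Lits}(\mathcal D)$ that do not form a conflict by themselves.

Say that $\lambda$ *attacks* $\mu$ if $\{\lambda,\mu\}$ is a two-element conflict and $\mu\not\succ\lambda$. Every such conflict carries an attack in at least one direction. By Lemma 1, the sets $\mathit{Int}(\mathcal R)$ for Pareto-optimal $\mathcal R$ are exactly the sets $S\subseteq V$ that equal the set of literals of $V$ not attacked by $S$.

For a set of negative literals, let $g^+$ return the positive literals of $V$ that it does not attack. Define $g^-$ dually. Both maps reverse inclusion. The Pareto-optimal repairs thus correspond to the fixpoints $S^+$ of the monotone map $g^+\circ g^-$, through
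$$\mathcal R=S^+\cup\{\beta\mid\neg\beta\in\mathit{Lits}(\mathcal D)\setminus g^-(S^+)\}.$$
This database grows with $S^+$. Hence there are a least and a greatest Pareto-optimal repair, both computable by iteration. Since CQs are monotone, the least one decides CQA and intersection semantics, and the greatest one decides brave semantics.

*Lower bound.* By Lemma 7, some database $\mathcal D_0$ has a conflict $\mathcal E$ with two literals of the same sign, on facts $\beta$ and $\gamma$. Give score 1 to these two literals, score 2 to the rest of $\mathcal E$, and score 0 to all other literals. By Lemma 1, every optimal repair keeps all literals of score 2 and exactly one of score 1. It therefore contains exactly one of $\beta,\gamma$. The greedy procedure produces optimal repairs $\mathcal R_\beta$ and $\mathcal R_\gamma$ of both kinds.

We reduce from 2+2-SAT, which is NP-complete (Schaerf 1993). Its clauses have the form $p_1\vee p_2\vee\neg p_3\vee\neg p_4$, where each $p_i$ is a variable or a truth constant.

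Let the tuple $\mathbf d$ list $\mathsf{dom}(\mathcal D_0)$. For each variable or truth constant $p$, take a fresh copy $\mathbf d_p$ of this tuple. On it, place a copy of $\mathcal D_0$ with its priorities if $p$ is a variable, a copy of $\mathcal R_\beta$ if $p$ is true, and a copy of $\mathcal R_\gamma$ if $p$ is false. For each clause, add the fact $\mathit{Cl}(\mathbf d_{p_1},\dots,\mathbf d_{p_4})$, where $\mathit{Cl}$ is a new predicate.

By (R) and (A), every conflict lies within one copy of $\mathcal D_0$. So by Lemma 1, an optimal repair makes an independent choice of optimal repair in each such copy. Read $p$ as true when its copy contains $\beta$. Then
$$\exists\mathbf y_1\dots\mathbf y_4\ \ \mathit{Cl}(\mathbf y_1,\dots,\mathbf y_4)\wedge\gamma(\mathbf y_1)\wedge\gamma(\mathbf y_2)\wedge\beta(\mathbf y_3)\wedge\beta(\mathbf y_4)$$
holds exactly when some clause is false. Here $\beta(\mathbf y)$ denotes $\beta$ with $\mathbf d$ replaced by $\mathbf y$, and likewise for $\gamma$. The query holds in all optimal repairs iff the formula is unsatisfiable. ∎

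### B.2 Non-Mergeable Constraints

Let $\mathcal C$ be clique-guarded and not mergeable, and take $m,K,\mathsf T,\mathsf F$ from Theorem 1. That theorem is symmetric in $\mathsf T$ and $\mathsf F$, so we may assume that there is a fact $\alpha\in\mathsf T\setminus\mathsf F$. Since $\mathsf T[K]=\mathsf F[K]$, this fact is not over $K$. Fix one gadget for each sequence of two to five signs.

**A database containing all clauses.** Let $c$ range over the sequences of one to four literals on distinct variables among $x_1,\dots,x_n$, read as clauses. Introduce a new variable $a_c$ for each $c$, and put
$$\Phi_n=\bigwedge_c(\neg a_c\vee c).$$
For every variable $v$ of $\Phi_n$, take a transversal $t^v$. These transversals share their constants of the sorts in $K$, which form the *kernel*, and are otherwise disjoint. Let $\alpha_v$ be the copy of $\alpha$ on $t^v$. These facts are pairwise distinct.

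For each $c$, take a copy of the gadget for $\neg a_c\vee c$ whose ports are the appropriate $t^v$ and whose other constants are fresh. Call its set of constants $X_c$. Let $X_n$ be the union of the sets $X_c$, and $\Lambda_n$ the union of the sets of literals of these gadgets.

**Lemma 8.** *A truth assignment $\sigma$ satisfies $\Phi_n$ iff some model of $\Lambda_n$ contains exactly those facts $\alpha_v$ for which $\sigma(v)$ is true.*

*Proof.* A model of $\Lambda_n$ restricts to a solution of each gadget, which proves one direction.

For the other, choose for each $c$ a solution $N_c$ that matches $\sigma$, and let $N=\bigcup_cN_c$. For $c'\ne c$, a fact of $N_{c'}$ over $X_c$ uses only port constants. By condition 2 of Theorem 1, it is over the kernel or over a port common to both gadgets. In either case it belongs to $N_c$. Hence $N[X_c]=N_c$, and $N$ satisfies $\Lambda_n$ with the required values.

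Suppose that $N$ violates a constraint. The constants of the violation pairwise occur together in facts of $N$. If one of them is a non-port constant of $X_c$, they all lie in $X_c$. Otherwise, condition 2 puts them all in a single $t^v$. In both cases some $N_c$ violates the constraint, which is impossible. ∎

Let $\mathcal D_n$ consist of the positive literals of $\Lambda_n$ and a copy of $\mathsf T$ on every $t^v$. Let $L_n$ be the set of literals over $X_n$ that are true in $\mathcal D_n$.

Every variable is true in some satisfying assignment of $\Phi_n$. So by Lemma 8, each fact of $\mathcal D_n$ belongs to some model of $\Lambda_n$, and its negation is not in $\Lambda_n$. Thus $L_n$ contains $\Lambda_n$ and every $\alpha_v$.

The literals in $L_n\setminus\mathit{Lits}(\mathcal D_n)$ are negative and mention a constant outside $\mathsf{dom}(\mathcal D_n)$. They hold in every repair, and by (R) they never affect the satisfiability of a subset of $L_n$. We may therefore work with $L_n$ in place of $\mathit{Lits}(\mathcal D_n)$.

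**Lemma 9.** *There are $n_0$ and an algorithm, running in time polynomial in $n$, that decides for $n\ge n_0$ whether two literals of $L_n$ share a conflict of $\mathcal D_n$.*

*Proof.* An injection $[n]\to[n']$ renames variables and clauses, and so induces an injection $X_n\to X_{n'}$ that maps $\mathcal D_n$ into $\mathcal D_{n'}$.

We check that $\mathcal D_{n'}$ has no further facts over the image. Such a fact would come from a gadget or a transversal outside the image. It would be over the kernel or, by condition 2, over a single $t^v$ in the image. It would also belong to a copy of $\mathsf T$, since each port of each gadget can take the value $\mathsf T$. So it would already be in the image of $\mathcal D_n$.

Consequently the injection maps $L_n$ into $L_{n'}$. Minimal unsatisfiability is invariant under renaming constants, so it maps conflicts to conflicts. In particular, permutations of $[n]$ preserve the conflicts of $\mathcal D_n$, and every conflict of $\mathcal D_n$ is a conflict of $\mathcal D_{n+1}$.

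Each constant of $X_n$ depends on at most four indices from $[n]$, so two literals together depend on at most $8w$. For $n\ge8w$, we can therefore compute a permutation of $[n]$ that moves both literals into $L_{8w}$.

For each of the finitely many pairs in $L_{8w}$, the property of sharing a conflict of $\mathcal D_n$ is monotone in $n$. All these properties are thus constant from some $n_0\ge8w$ on. The algorithm looks up their eventual values in a fixed table. ∎

**Proof of Proposition 5.** Validity of $\forall U\exists V\,\varphi$, with $\varphi$ in 3CNF, is $\Pi^p_2$-complete. We may assume that each clause of $\varphi$ is nonempty and has distinct variables. Introduce variables $g$, $z$, and $u'$ for each $u\in U$. Let $\psi$ consist of:

- the clauses expressing $u'\leftrightarrow\neg u$, for $u\in U$;
- the clauses expressing $z\leftrightarrow\neg g$;
- the clause $\neg g\vee c$, for each clause $c$ of $\varphi$.

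Name the variables of $\psi$ among $x_1,\dots,x_n$, where $n\ge n_0$, $g=x_1$ and $z=x_2$. The facts $\alpha_g$ and $\alpha_z$ then do not depend on the input formula.

Put $\Theta=\Lambda_n\cup\{\alpha_{a_c}\mid c\in\psi\}$. Since the remaining variables $a_c$ can be set to false, Lemma 8 gives, for every set $S$ of variables of $\psi$,
$$\Theta\cup\{\alpha_v\mid v\in S\}\text{ is satisfiable}\iff\psi\wedge\textstyle\bigwedge S\text{ is satisfiable.}\tag{2}$$

Use the database $\mathcal D_n$ with the following scores.

| Literals | Score |
|---|---|
| the members of $\Theta$ | 3 |
| $\alpha_u$ and $\alpha_{u'}$, for $u\in U$ | 2 |
| $\alpha_g$ | 1 |
| all others | 0 |

By Lemma 9, the induced priority relation can be listed in polynomial time. It is score-structured, so the three notions of optimality coincide.

The formula $\psi$ is satisfiable with $g$ false, so $\Theta$ is satisfiable. By Lemma 1, every optimal repair $\mathcal R$ satisfies $\Theta$. The facts $\alpha_v$ that it contains therefore determine an assignment $\sigma_{\mathcal R}$ satisfying $\psi$.

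Suppose that $\alpha_g\notin\mathcal R$. By Lemma 1, $\alpha_g$ is unsatisfiable together with $\Theta$ and the literals of score 2 that $\mathcal R$ keeps. By (2), the restriction of $\sigma_{\mathcal R}$ to $U$ has no extension satisfying $\varphi$.

Conversely, let $\tau$ be an assignment of $U$ with no extension satisfying $\varphi$, and set $\tau(u')=\neg\tau(u)$. Run the greedy procedure by decreasing score, and among the literals of score 2 begin with those true under $\tau$. They are all kept, by (2) with $g$ false. The resulting optimal repair $\mathcal R$ has $\sigma_{\mathcal R}=\tau$ on $U$, and hence $\alpha_g\notin\mathcal R$.

Thus $\forall U\exists V\,\varphi$ is valid iff $\alpha_g$ belongs to every optimal repair. This proves the lower bounds for CQA and intersection semantics, which agree on ground facts. An optimal repair contains $\alpha_z$ iff it omits $\alpha_g$. So the formula is invalid iff $\alpha_z$ belongs to some optimal repair, which proves the lower bound for brave semantics. ∎

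**Proof of Proposition 6.** Suppose that $\mathcal C$ is not mergeable. Consider the $n+1$ clauses
$$x_1,\quad\neg x_1\vee x_2,\quad\dots,\quad\neg x_{n-1}\vee x_n,\quad\neg x_n.$$
By Lemma 8, $\Lambda_n$ is unsatisfiable together with their facts $\alpha_{a_c}$, and becomes satisfiable if any one of these facts is omitted. Hence $\mathcal D_n$ has a conflict with at least $n+1$ literals. ∎

**Proof of Proposition 7.** The lower bound follows from Example 2 and Proposition 5. For the upper bound, it suffices to check in polynomial time whether a model $\mathcal R$ over $\mathsf{dom}(\mathcal D)$ is a repair.

Reject if undoing a single change in $\mathcal R\Delta\mathcal D$ gives a model. If we have not rejected, then:

- $\mathcal R$ has inserted no $E$-fact;
- $\mathcal R$ has changed no $Z$-fact of a constant that occurs in none of its $E$-facts;
- for each constant $x$ of colour $i$ in its $E$-facts, $\mathcal R$ has not changed $Z_{i+2}(x)$, since that fact does not affect the colour.

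A model $\mathcal R'$ with $\mathcal R'\Delta\mathcal D\subsetneq\mathcal R\Delta\mathcal D$ must therefore contain all $E$-facts of $\mathcal R$. It must also change the colour of some constant in them. Otherwise it would have the same $Z$-facts as $\mathcal R$, and restoring a single $E$-fact would have led to rejection.

So $\mathcal R$ is a repair iff undoing changes to $Z$-facts yields no other proper colouring of its graph. For a constant $x$ of colour $i$, the fixed value of $Z_{i+2}(x)$ excludes colour $i+1$ if it is true, and colour $i+2$ if it is false. Each constant thus has at most two available colours. The existence of another colouring is decided by one 2SAT test per constant. ∎
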